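# A Tangent-Inequality Perspective on Learning to Route

Claude

*Autonomous unpublished manuscript*

**Abstract–** Traffic engineering (TE) must fix routes before demands are known. Perry et al. showed that stochastic gradient methods trained on past demands reach the global optimum for three objectives: maximum link utilization, total throughput, and concurrent flow. They treat the first through convexity and the other two through a much longer quasi-convex analysis. We give one short, self-contained proof for all three. Each objective obeys the tangent inequality of a convex function, up to a weight that does not depend on the demands. Two substitutions into this inequality and a telescoping sum prove optimality. As a by-product, the flow objectives need neither minibatches nor normalized steps.

## 1 Introduction

The operator of a wide-area network (WAN) periodically decides how to spread traffic over tunnels, knowing only earlier demands. The DOTE framework of Perry et al. [11] learns this decision directly, by stochastic gradient descent (SGD) on the TE objective.

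The main analytical result of [11] is that an idealized form of this training is globally optimal. It is stated for maximum link utilization (MLU) as Theorem 1. Its analogues for maximum-multicommodity-flow and maximum-concurrent-flow are obtained through Theorem 3.

Most of the work lies in the flow objectives, which are not concave. Altogether, the proof uses six lemmas and five propositions. It also imports a convergence theorem for convex SGD [13], a covering-number bound [14], and a convergence theorem for normalized gradients [5], whose proof has to be modified.

We replace this with one proposition and one lemma, both proved from the definitions.

- **One proof covers the three objectives** (Theorem 1). It cites no convergence theorem and uses no quasi-convexity or concentration bound. It shows that Theorem 1 of [11], with one sample per step and a plainly averaged output, holds for the flow objectives too.

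- **The original guarantee for normalized steps is recovered** (Theorem 2). The algorithm, step size, iteration count, error and confidence are those of [11, Theorem 3]. No covering argument is needed, so the dimension factor disappears from the batch size.

The simplification concerns the three-objective result. For MLU alone, our proof is the classical SGD argument written out in full, and we claim no improvement on that argument. What we add is that a few more lines make it cover the nonconcave cases.

## 2 Motivation and Key Insights

**Why concavity fails.** Let two source-destination pairs each have one tunnel, across a shared link of capacity 1, and let their demands be 1 and 0. DOTE makes the proposed rates $x=(x_1,x_2)\in[0,1]^2$ feasible by dividing them by the overload $\gamma(x)=\max\{1,x_1+x_2\}$. The throughput is then $x_1/\gamma(x)$.

Move from $x=(1,1)$ to $u=(1,0)$. The gradient at $x$ predicts a gain of $1/4$, but the actual gain is $1/2$. For a concave function, the actual gain could not exceed the prediction.

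**How far it fails.** The prediction is off by a factor of $2=\gamma(x)/\gamma(u)$. We show that this ratio is always a sufficient correction. For a loss $\ell$ with gradient $v$ at $x$, under demands $D$,

$$\gamma(u)\,\big[\ell(x,D)-\ell(u,D)\big]\;\le\;\gamma(x)\,\langle v,\,x-u\rangle. \tag{$\star$}$$

**Why this helps.** Quasi-convexity need not survive averaging, so [11] verifies it for every empirical average of each flow objective. The weights in $(\star)$ do not involve $D$, so $(\star)$ can simply be averaged over the demands.

## 3 Direct Optimization for TE

### 3.1 Modeling WAN TE

We use the model of [11] and write every objective as a loss to be minimized. The norm $\|\cdot\|$ is Euclidean.

**Network and tunnels.** Link $e$ has capacity $c_e\in[c_{\min},c_{\max}]$, where $c_{\min}>0$. The pair $(s,t)$ has a set $P_{st}$ of tunnels, and there are $d$ tunnels in total. A configuration is a point of a compact convex set $X\subset\mathbb R^d$.

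**Traffic demands.** A sample $(h,D)$ consists of a history $h$ from a finite set $\mathbf H$ and the next demand matrix $D$, whose entries lie in $[0,D_{\max}]$. Samples are independent and have a common distribution $P$. We discard histories of probability zero.

**MLU.** Here $X$ is the product of the simplices of splitting ratios, and

$$\ell(x,D)=\max_e\frac1{c_e}\sum_{s,t}\ \sum_{p\in P_{st}:\,e\in p}D_{st}\,x_p .$$

This maximum of linear functions is convex on $\mathbb R^d$. A *gradient* at $(x,D)$ means any of its subgradients at $x$. We set

$$\gamma\equiv1,\qquad \Gamma=1,\qquad G=\sqrt d\,D_{\max}/c_{\min}.$$

**Maximum and concurrent flow.** Here $X=[0,c_{\max}]^d$. For $x\in\mathbb R^d$, let

$$\gamma(x)=\max\Big\{1,\ \max_e\frac1{c_e}\sum_{p:\,e\in p}x_p\Big\},\qquad y(x)=\frac{x}{\gamma(x)},\qquad \ell(x,D)=-g(y(x),D).$$

With $y_{st}=\sum_{p\in P_{st}}y_p$, the two scores are

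$$g(y,D)=\sum_{s,t}\min\{D_{st},y_{st}\}\qquad\text{and}\qquad g(y,D)=\min\big(\{1\}\cup\{y_{st}/D_{st}:D_{st}>0\}\big).$$

Every nonnegative flow that respects the capacities lies in $X$ and is fixed by $y(\cdot)$, so restricting to $X$ loses nothing.

For concurrent flow we assume, as [11] does, that nonzero demands are at least some $D_{\min}>0$. Put $\sigma=1$ for the first score and $\sigma=1/D_{\min}$ for the second. Then $g(\cdot,D)$ is concave, and it is nondecreasing and $\sigma$-Lipschitz in each coordinate. Likewise, $\gamma$ is convex, and it is nondecreasing and $1/c_{\min}$-Lipschitz in each coordinate.

A *gradient* at $(x,D)$ means any vector given by the chain rule,

$$v=\frac{\langle q,y(x)\rangle\,a-q}{\gamma(x)}, \tag{1}$$

where $q$ is a supergradient of $g(\cdot,D)$ at $y(x)$ and $a$ is a subgradient of $\gamma$ at $x$. Away from ties in the maxima and minima, this is the ordinary gradient of $\ell$. We set

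$$\Gamma=d\,c_{\max}/c_{\min},\qquad G=2\sigma\Gamma\sqrt d .$$

### 3.2 Analytical Optimality Results

A TE function is a map $\pi:\mathbf H\to X$, viewed as a vector in $X^{\mathbf H}$. Its expected loss is $\mathcal L(\pi)=\mathbb E\,\ell(\pi(h),D)$. This is continuous on a compact set, so it has a minimizer $\pi^*$.

SGD starts at any $\pi_1\in X^{\mathbf H}$. At step $k$ it draws one sample $(h_k,D_k)$ and sets

$$\pi_{k+1}=\mathrm{Proj}_{X^{\mathbf H}}(\pi_k-\eta v_k).$$

Block $h_k$ of $v_k$ is a gradient at $(\pi_k(h_k),D_k)$, and the other blocks are zero. The output is $\bar\pi=\frac1K\sum_{k=1}^K\pi_k$.

**Theorem 1.** *For each of the three objectives, every $\eta>0$ and every $K\ge1$,*

$$0\le\mathbb E\,\mathcal L(\bar\pi)-\mathcal L(\pi^*)\le\Gamma^2\left(\frac{\|\pi_1-\pi^*\|^2}{2\eta K}+\frac{\eta G^2}{2}\right).$$

*In particular, let $\epsilon>0$ and let $R>0$ bound $\|\pi_1-\pi^*\|$. If $K\ge\Gamma^4R^2G^2/\epsilon^2$ and $\eta=R/(G\sqrt K)$, then $|\mathbb E\,\mathcal L(\bar\pi)-\mathcal L(\pi^*)|\le\epsilon$.*

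For MLU we have $\Gamma=1$, and this is Theorem 1 of [11]. It also gives the rate in Theorem 2 of [11], whose Lipschitz constant needs a correction (Appendix B). The proof is in Appendices A.1 and A.2.

### 3.3 On Normalized Steps

For the flow objectives, [11] analyzes a different algorithm, which we also cover. It minimizes $F(x)=\mathbb E f(x,D)$ over a closed convex set $X\subset\mathbb R^d$, starting at some $x_1\in X$.

Step $k$ forms the average $f_k$ of $f(\cdot,D)$ over $b$ fresh samples and sets $x_{k+1}=\mathrm{Proj}_X(x_k-\eta v_k)$. Here $v_k$ is any unit vector such that

$$\langle v_k,u-x_k\rangle\le0\quad\text{for all }u\in\mathbb R^d\text{ with }f_k(u)<f_k(x_k). \tag{2}$$

The normalized subgradients of [11] are the unit normals to $\{f_k\le f_k(x_k)\}$ at $x_k$, so they satisfy (2). After $K\ge1$ steps, the output $\hat x$ is an iterate with the smallest value $f_k(x_k)$.

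**Theorem 2.** *Let $x^*$ minimize $F$ on $X$. Suppose that $|f|\le B$ on $X$ and that $f(u,D)\le f(x^*,D)+G\|u-x^*\|$ for all $u\in\mathbb R^d$ and all $D$. Let $\epsilon>0$, $\delta\in(0,1)$ and*

$$\eta=\frac{\epsilon}{2G},\qquad K\ge\frac{4G^2\|x_1-x^*\|^2}{\epsilon^2},\qquad b\ge\frac{2B^2\ln(K/\delta)}{\epsilon^2}.$$

*If the directions satisfy (2), then $F(\hat x)-F(x^*)\le3\epsilon$ with probability at least $1-2\delta$. Both flow losses meet the hypotheses, and for them such directions always exist.*

The hypotheses on $f$ follow from Assumption 1 of [11]. We read level sets and the Lipschitz condition in $\mathbb R^d$, as the proof in [11] does when it places a full ball around $x^*$ inside a level set. The proof of Theorem 2 is in Appendix A.3.

## 4 Limitations and Future Research

**Neural networks.** As in the analysis of [11], each history has its own freely adjustable configuration. The theorems do not address training the shared weights of a neural network.

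**Constants.** For the flow objectives, Theorem 1 pays a factor $\Gamma^2$, where $\Gamma$ bounds the overload anywhere in $X$. Bounding the overload along the actual trajectory might reduce this factor.

## 5 Related Work

**Optimality of learned TE.** The model, the two algorithms and the optimality result are due to Perry et al. [11]. The later analyses of Yuan et al. [15, 16] argue from convexity or concavity of the objectives.

**Generalized convexity.** The pseudo-concavity of a nonnegative concave function divided by a positive convex one is classical [8]. Tangent inequalities with a weight appear in the theory of b-vex functions [1], and $(\star)$ is of this type. Hardt, Ma and Recht [4] observed that the SGD analysis tolerates a constant-factor loss in the tangent inequality toward the optimum. Our first substitution uses their observation.

**Rescaling into a feasible set.** The closest precedent for $(\star)$ is Mhammedi's gauge-projection reduction for online learning [9], which builds on [2]; see also [7]. In our notation, his surrogate gradient is $\gamma(x)v$, and his instantaneous regret bound is essentially $(\star)$ for feasible $u$. We use the inequality for infeasible $u$ too, which handles the plain average of the iterates. Schneider and Kuhn [12] study training through a softened rescaling. The hidden-convexity theory of [3] assumes an invertible change of variables, which $y(\cdot)$ is not.

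**Gradient methods.** Lemma 1 is the standard regret bound for projected gradient steps [17, 13]. The proof of Theorem 2 follows Nesterov [10] and Hazan, Levy and Shalev-Shwartz [5]. We apply their argument directly at $x^*$. This avoids the minimizers of the minibatch losses, which are the reason [11] needs a covering bound.

## 6 Conclusion

Rescaling flows to fit the capacities distorts the tangent inequality only by a bounded factor that is independent of the demands. The elementary analysis of SGD therefore proves the optimality of direct optimization for all three TE objectives at once.

# Appendix

## A Analytical Results

### A.1 The Tangent Inequality

**Proposition 1.** *For any of the three objectives, let $x\in X$, let $u\in\mathbb R^d$, and let $v$ be a gradient at $(x,D)$. Then $(\star)$ holds, $1\le\gamma(x)\le\Gamma$, and $\|v\|\le G$.*

*Proof.* For MLU, $(\star)$ is the definition of a subgradient. The loss is $D_{\max}/c_{\min}$-Lipschitz in each coordinate. Hence each coordinate of $v$ is at most $D_{\max}/c_{\min}$ in absolute value.

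For the flow objectives, write $y=y(x)$. Since $x=\gamma(x)y$ and $u=\gamma(u)y(u)$,

$$\gamma(u)\,\big(y(u)-y\big)=(u-x)-\big(\gamma(u)-\gamma(x)\big)\,y. \tag{3}$$

Take $q$ and $a$ as in (1). The coordinates of $y$, $q$ and $a$ lie in $[0,c_{\max}]$, $[0,\sigma]$ and $[0,1/c_{\min}]$, respectively. In particular, $\lambda=\langle q,y\rangle\ge0$. Using in turn the concavity of $g$, identity (3) and the convexity of $\gamma$,

$$\begin{aligned}
\gamma(u)\big[\ell(x,D)-\ell(u,D)\big]&\le\gamma(u)\,\langle q,\,y(u)-y\rangle\\
&=\langle q,u-x\rangle-\lambda\big(\gamma(u)-\gamma(x)\big)\\
&\le\langle q-\lambda a,\,u-x\rangle=\gamma(x)\,\langle v,x-u\rangle.
\end{aligned}$$

The load of $x$ on any link is at most $d\,c_{\max}$, so $1\le\gamma(x)\le\Gamma$. Both $q$ and $\lambda a$ have coordinates in $[0,\sigma\Gamma]$, so $\|v\|\le\sigma\Gamma\sqrt d\le G$. ∎

### A.2 Optimality of SGD

**Lemma 1.** *Let $C$ be closed and convex, let $z_1,u\in C$, and let $z_{k+1}=\mathrm{Proj}_C(z_k-\eta v_k)$ with $\|v_k\|\le M$. Then*

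$$\frac1K\sum_{k=1}^K\langle v_k,z_k-u\rangle\le\frac{\|z_1-u\|^2}{2\eta K}+\frac{\eta M^2}2.$$

*Proof.* Projection onto $C$ does not increase the distance to a point of $C$. Hence

$$\|z_{k+1}-u\|^2\le\|z_k-u\|^2-2\eta\langle v_k,z_k-u\rangle+\eta^2M^2.$$

Sum over $k$ and divide by $2\eta K$. ∎

*Proof of Theorem 1.* For $x\in X$, define the gap at history $h$ by

$$\Delta_h(x)=\mathbb E\big[\ell(x,D)-\ell(\pi^*(h),D)\,\big|\,h\big].$$

It is nonnegative, since otherwise replacing $\pi^*(h)$ by $x$ would improve $\pi^*$. Put

$$\Delta(\pi)=\sum_hP(h)\,\Delta_h(\pi(h))=\mathcal L(\pi)-\mathcal L(\pi^*)\ge0.$$

*First substitution: an iterate against the optimum.* Condition on the first $k-1$ steps and on $h_k=h$. This fixes $x=\pi_k(h)$ and $u=\pi^*(h)$, while $D_k$ has law $P(\cdot\mid h)$. By $(\star)$, the conditional expectation of $\langle v_k,\pi_k-\pi^*\rangle$ is at least

$$\frac{\gamma(u)}{\gamma(x)}\,\Delta_h(x)\ge\frac{\Delta_h(x)}{\Gamma}.$$

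Removing the conditioning gives $\mathbb E\,\Delta(\pi_k)\le\Gamma\,\mathbb E\langle v_k,\pi_k-\pi^*\rangle$.

*Second substitution: the average against the iterates.* Fix a run of the algorithm and a history $h$. Let $x=\bar\pi(h)$ and $u_k=\pi_k(h)$. For each $D$, choose one gradient at $(x,D)$ and sum $(\star)$ over $u=u_1,\dots,u_K$. The right-hand sides add up to zero, because $\sum_k(x-u_k)=0$. Averaging over $D\sim P(\cdot\mid h)$ gives the middle inequality in

$$K\Delta_h(x)\le\sum_k\gamma(u_k)\Delta_h(x)\le\sum_k\gamma(u_k)\Delta_h(u_k)\le\Gamma\sum_k\Delta_h(u_k).$$

The outer inequalities use $1\le\gamma\le\Gamma$ and $\Delta_h\ge0$. Averaging over $h$ gives $\Delta(\bar\pi)\le\frac\Gamma K\sum_k\Delta(\pi_k)$.

Together, the two substitutions yield

$$\mathbb E\,\Delta(\bar\pi)\le\Gamma^2\;\mathbb E\Big[\frac1K\sum_{k=1}^K\langle v_k,\pi_k-\pi^*\rangle\Big].$$

Lemma 1, with $C=X^{\mathbf H}$ and $M=G$, finishes the proof. ∎

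### A.3 Normalized Steps

We use Hoeffding's inequality [6]: the mean of $b$ independent variables in $[-B,B]$ exceeds its expectation by more than $\epsilon$ with probability at most $\exp(-b\epsilon^2/(2B^2))$. The same bound holds for the lower tail.

*Proof of Theorem 2.* Since $K\ge\|x_1-x^*\|^2/\eta^2$, Lemma 1 with $M=1$ shows that every run has an index $k\le K$ with $\langle v_k,x_k-x^*\rangle\le\eta$. The point $u=x^*+2\eta v_k$ then satisfies $\langle v_k,u-x_k\rangle\ge\eta>0$. By (2),

$$f_k(x_k)\le f_k(u)\le f_k(x^*)+2\eta G=f_k(x^*)+\epsilon.$$

For each $j$, the iterate $x_j$ is determined before batch $j$ is drawn. So each of the $2K$ inequalities

$$F(x_j)\le f_j(x_j)+\epsilon,\qquad f_j(x^*)\le F(x^*)+\epsilon\qquad(1\le j\le K)$$

fails with probability at most $\delta/K$. With probability at least $1-2\delta$ they all hold, and then

$$F(\hat x)\le\min_jf_j(x_j)+\epsilon\le f_k(x^*)+2\epsilon\le F(x^*)+3\epsilon.$$

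It remains to check the flow losses. On $X$ they are bounded in absolute value by $d\,c_{\max}$ and $1$, respectively. For $x\in X$ and $u\in\mathbb R^d$, identity (3) gives $\|y(u)-y(x)\|_1\le(1+\Gamma)\|u-x\|_1$. Hence

$$|\ell(u,D)-\ell(x,D)|\le\sigma(1+\Gamma)\sqrt d\,\|u-x\|\le G\|u-x\|.$$

Finally, let $\bar v$ be the mean of the gradients at $x_k$ over batch $k$. Averaging $(\star)$ shows that $f_k(u)<f_k(x_k)$ implies $\langle\bar v,u-x_k\rangle<0$. If $\bar v\neq0$, then $\bar v/\|\bar v\|$ satisfies (2). If $\bar v=0$, there is no such $u$, and every unit vector satisfies (2). ∎

## B A Closer Look at the MLU Constant

Theorem 2 of [11] states the rate $K\ge R^2\rho^2/\epsilon^2$, with $\rho=D_{\max}/c_{\min}$ and $R^2=|\mathbf H|\,n^2(p_{\max}-1)$. Here $n$ is the number of nodes and $p_{\max}$ is the largest number of tunnels per pair.

Our proof gives a rate of this form for any Euclidean bound $\rho$ on the subgradients. However, $D_{\max}/c_{\min}$ bounds only their individual coordinates, which is why our $G$ contains $\sqrt d$.

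The uncorrected constant can fail. Take six sources, six destinations and two hubs, with one history and unit capacities. Give each of the 36 pairs a unit demand, a private direct link, and a second tunnel through the link joining the hubs. Even splitting has MLU 18, while the optimum is at most 1.

Here $R=14$ and $\rho=1$, so $\epsilon=14$ would permit $K=1$. Started from even splitting, the algorithm then returns its starting point, whose gap is at least 17. The correction does not affect the statement of Theorem 1 of [11].
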